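# On risk averse competitive equilibrium with partial risk trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-stage quadratic market with one producer, one consumer and $n$ technologies, in which finitely many securities are traded. Fix any such market whose spot prices stay positive and whose random parameters have a smooth density on a box. Fix also mean-CVaR risk measures, the producer being risk averse and the consumer no more so. We prove that the socially optimal investment has a neighbourhood in which every nonempty compact set is the full set of equilibria for some menu of $n^2+3n+1$ securities. Any finite sequence of such sets can be produced by successively adding securities, while risk sharing stays arbitrarily close to optimal. Under the same assumptions, a single swap on industry profit turns every point of the neighbourhood into an equilibrium. Finally, a menu with fixed payoffs rules out multiple equilibria, for all coherent risk measures with densities bounded above and away from zero, if and only if it replicates the effect of investment on consumer surplus.

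## 1. Introduction

Generation capacity is financed long before demand, fuel prices and wind are known. Investors protect themselves with a short list of contracts, and regulators regularly propose additions to that list. The effect of a proposal is often assessed by computing a competitive equilibrium among agents with coherent risk measures, with and without the new contract (see e.g. de Maere d'Aertrycke et al. [5] and Shu and Mays [17]). Such a comparison is hard to interpret if the model has several solutions.

When every risk can be traded, an equilibrium solves a risk averse planning problem, and strict concavity makes investment unique (see Ralph and Smeers [16] and Philpott et al. [15]). When no risk can be traded, Gérard, Leclère and Philpott [10] exhibit a market with three equilibria, one of them unstable (see also Abada et al. [1]). The set of parameters they identify is small. One might therefore hope that multiplicity is exceptional, and that each new contract brings the market closer to the planner's solution. When physical decisions are fixed, total welfare does improve monotonically with the contracts available (see Khajepour et al. [12]).

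In this paper we show that both hopes fail once investment responds. We use the market of [10], extended to $n$ technologies, with investment costs high enough for spot prices to stay positive. Suppose that its random parameters have a smooth density on a box. Suppose also that the agents use mean-CVaR risk measures, the producer being risk averse, however slightly, and the consumer no more so. For *every* such market, the optimal investment has a neighbourhood $\mathcal U$ with the following properties.

- Every nonempty compact subset of $\mathcal U$ is the full set of equilibrium investments for some menu of $n^2+3n+1$ securities. Five securities suffice for the single technology of [10]. Moreover, any finite sequence of such sets arises from an increasing sequence of menus, each of which shares risk as nearly optimally as we wish. This is our main result (Theorem 6).
- If the only contract is a swap on the operating profit of the industry, every point of $\mathcal U$ is an equilibrium. Each swap on the revenue of one technology removes exactly one dimension from this set (Theorem 5).

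We also determine how much risk trading is needed for uniqueness. Under a linear independence condition, satisfied by all the markets above, a menu with fixed payoffs excludes multiplicity for all regular coherent risk measures (see Section 2.1) if and only if it replicates the changes in consumer surplus. This takes $n(n+3)/2$ securities, however many scenarios there are (Theorem 2).

The multiplicity comes from the fact that a fully hedged agent regards every probability in its risk set as a worst case. Its valuation of an unhedged marginal investment is then undetermined, and arbitrarily small residual exposures can steer it. This kink is the source of the portfolio inertia of Dow and Werlang [6] and of the price indeterminacy of Mandler [13]. It is also present in [10], where the producer's profit at the unstable equilibrium is the same in both scenarios. In a different model, Shu and Mays [17] found several equilibria only when a load-shaped forward was sold by a portfolio of technologies. Theorem 5 suggests a reason for this.

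Theorem 6 has the form of the theorem of Mas-Colell [14], by which any nonempty compact set of positive normalized prices is the equilibrium set of some exchange economy. There the economy is built to fit the set. Here technologies, probabilities and preferences are given, and only securities in zero net supply are chosen. Hart [11], Elul [7] and Cass and Citanna [4] do hold the economy fixed, and show that a new asset can move welfare in either direction, but they do not prescribe the equilibrium set. The indeterminacy of Geanakoplos and Mas-Colell [8] comes from nominal payoffs, whereas ours are paid in the numeraire. The idea that uninsured transfers through spot prices separate equilibrium from optimization goes back at least to Geanakoplos and Polemarchakis [9], and it underlies Theorem 2.

Section 2 sets up the model. Section 3 characterizes the menus that guarantee uniqueness. Section 4 gives a small example and then proves the multiplicity theorems. Technical lemmas are proved in the appendices.

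### 1.1. Notation

The sample space $\Omega$ carries a probability $\mathbb P$ with expectation $\mathbb E$. Random variables are bounded and are identified when almost surely equal, and we omit the argument $\omega$. A *density* is a random variable $q\ge0$ with $\mathbb E[q]=1$. A function on a compact set is *smooth* if it is $C^\infty$ on a neighbourhood of that set. Linear functionals act on vectors componentwise.

## 2. Statement of problem

In the first stage a producer installs capacities $x\in\mathbb R^n$ at cost $C(x)=\frac12\sum_i c_ix_i^2$, with $c_i>0$. A unit of technology $i$ later delivers a random quantity $a_i$, where $a_1=1$. In the second stage the producer adds a quantity $x_r$ at cost $\frac12c_rx_r^2$, and a consumer buys $y$ for a utility $Vy-\frac12ry^2$. The scenario is $\omega=(V,r,c_r,a_2,\dots,a_n)$, and $\Omega$ is a compact subset of $(0,\infty)^{n+2}$. For $n=1$ and finite $\Omega$ this is the market of [10].

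Put
$$m=\frac Vr,\qquad \gamma=\frac r{r+c_r},\qquad \beta=\frac{rc_r}{r+c_r},\qquad X=\prod_{i=1}^n\Big[0,\ \frac{\max_\Omega \beta ma_i}{c_i}\Big].$$
We assume throughout that
$$a\cdot x<m\quad\text{for all }x\in X\text{ and all scenarios.}\tag{1}$$
This holds when the $c_i$ are large enough, and it keeps spot prices positive.

At a spot price $\pi$, the best second-stage decisions are $x_r=\pi/c_r$ and $y=(V-\pi)/r$. For $x\in X$, supply equals demand at $\pi(x)=\beta(m-a\cdot x)$. At this price the producer's operating profit $Z$, the consumer's surplus $S$ and their sum $W$ are
$$\begin{aligned}
Z(x)&=\tfrac12\beta\gamma m^2+\beta(1-\gamma)m\,(a\cdot x)-\tfrac12\beta(2-\gamma)(a\cdot x)^2,\\
S(x)&=\tfrac{\beta\gamma^2m^2}{2(1-\gamma)}+\beta\gamma m\,(a\cdot x)+\tfrac12\beta(1-\gamma)(a\cdot x)^2,\\
W(x)&=\tfrac{\beta\gamma m^2}{2(1-\gamma)}+\beta m\,(a\cdot x)-\tfrac12\beta(a\cdot x)^2.
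\end{aligned}\tag{2}$$
The vector of revenues per unit of capacity is $R(x)=\pi(x)a=\nabla W(x)$.

With $1\le i\le k\le n$, define
$$\mathcal Z=\operatorname{span}\{\beta\gamma m^2,\ \beta(1-\gamma)ma_i,\ \beta(2-\gamma)a_ia_k\},\qquad
\mathcal R=\operatorname{span}\{\beta ma_i,\ \beta a_ia_k\},$$
and $\mathcal V=\mathcal Z+\mathcal R$. Thus $\mathcal Z$ is spanned by the coefficients of the polynomial $Z$, while $\mathcal R$ contains $R_i(x)$ and $W(x)-W(0)$. The number of generators listed is
$$D=n^2+3n+1.$$

**Definition 1.** The market is *nondegenerate* if these $D$ generators, $W(0)$ and the constant $1$ are linearly independent. It is *smooth* if $\Omega$ is a box and $\mathbb P$ has a Lebesgue density that is $C^\infty$ on $\mathbb R^{n+2}$ and positive exactly on the interior of $\Omega$.

Every smooth market is nondegenerate. So is a finite market with at least $D+2$ scenarios, for almost all parameter values (see Appendix A).

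### 2.1. Social planner problem

The producer and the consumer evaluate random gains by coherent risk measures $\mathbb F_p$ and $\mathbb F_c$ (see Artzner et al. [2]), of the form
$$\mathbb F[Y]=\min_{q\in\mathcal Q}\mathbb E[qY].$$
We always assume that they are *regular*. This means that the risk set $\mathcal Q$ is a nonempty closed convex subset of $L^2$, made of densities with values in a fixed compact subinterval of $(0,\infty)$. Such a set is weakly compact. A minimizing $q$ is called a *worst case* for $Y$.

For a positive density $q$, the function $\mathbb E[qW(x)]-C(x)$ is strictly concave. Its $i$th partial derivative is positive on the face $x_i=0$ of $X$ and negative on the opposite face. Its maximizer $x(q)$ therefore lies in the interior of $X$, and is the unique solution of the linear system
$$\mathbb E[qR(x)]=\nabla C(x).\tag{3}$$

When the risk sets intersect, the risk averse planner maximizes the strictly concave function
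$$\Phi(x)=\min_{q\in\mathcal Q_p\cap\mathcal Q_c}\mathbb E[qW(x)]-C(x)$$
over $X$. By the minimax theorem the solution $x^\sharp$ equals $x(q)$ for some $q$, so it is interior. It is the equilibrium investment when the market for risk is complete [10, 15, 16].

### 2.2. Equilibrium problem

A *menu* is a finite list of securities with random payoffs $h_1,\dots,h_k$. We identify it with the space $H=\operatorname{span}\{1,h_1,\dots,h_k\}$. An *equilibrium* consists of a random spot price $\pi$, security prices $p\in\mathbb R^k$, and solutions of
$$\begin{aligned}
&\max_{x,x_r,b}\ \mathbb F_p\Big[\pi(a\cdot x+x_r)-\tfrac12c_rx_r^2-C(x)+\textstyle\sum_jb_j(h_j-p_j)\Big],\\
&\max_{y,b'}\ \mathbb F_c\Big[Vy-\tfrac12ry^2-\pi y+\textstyle\sum_jb'_j(h_j-p_j)\Big],
\end{aligned}$$
such that $b+b'=0$ and $0\le a\cdot x+x_r-y\perp\pi\ge0$. We call $x$ an *equilibrium investment*. The sum of the two optimal values is the *total welfare*.

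### 2.3. Trading risk at a given investment

We say that two densities *agree on* $H$ if they give the same expectation to each element of $H$.

**Definition 2.** A triple $(h,q_p,q_c)\in H\times\mathcal Q_p\times\mathcal Q_c$ *clears the risk market at* $x\in X$ if $q_p$ is a worst case for $Z(x)+h$, $q_c$ is a worst case for $S(x)-h$, and $q_p,q_c$ agree on $H$. The producer's *marginal value of investment* is the set
$$G_H(x)=\big\{\mathbb E[q_pR(x)]-\nabla C(x):\ (h,q_p,q_c)\text{ clears the risk market at }x\big\}.$$

Write $L(x;q_p,q_c)=\mathbb E[q_pZ(x)]+\mathbb E[q_cS(x)]-C(x)$. Let $\Phi_H(x)$ be the minimum of $L(x;\cdot)$ over the pairs in $\mathcal Q_p\times\mathcal Q_c$ that agree on $H$. The next proposition is the usual duality for risk markets (compare [12, 16]).

**Proposition 1.** *(i) A vector $x$ is an equilibrium investment if and only if $x\in X$ and $0\in G_H(x)$. The spot price is then $\pi(x)$ and the total welfare is $\Phi_H(x)$.*

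*(ii) Suppose that $(h,q_p,q_c)$ clears the risk market at $x$. Then $(h,q'_p,q'_c)$ clears it if and only if $(q_p',q_c')$ attains $\Phi_H(x)$. In particular, the densities of any clearing triple also form a clearing triple with $h$.*

*Proof.* We begin with (ii). For a pair that agrees on $H$,
$$L(x;q_p',q_c')+C(x)=\mathbb E[q_p'(Z(x)+h)]+\mathbb E[q_c'(S(x)-h)]\ge\mathbb F_p[Z(x)+h]+\mathbb F_c[S(x)-h].$$
Equality holds exactly when both densities are worst cases, and it holds for $(q_p,q_c)$. This proves (ii).

For (i), the densities are bounded away from zero, so second-stage decisions must be optimal almost surely. Clearing of the spot market then reads $\pi=\beta(m-a\cdot x)^+$.

What remains of the producer's objective is $-C$ plus a minimum of affine functions of $(x,b)$, whose coefficients range over a compact convex set. Hence $(x,b)$ is optimal if and only if some worst case $q_p$ satisfies $\mathbb E[q_p\pi a]=\nabla C(x)$ and $\mathbb E[q_ph_j]=p_j$ for all $j$. Likewise $b'$ is optimal if and only if some worst case $q_c$ satisfies $\mathbb E[q_ch_j]=p_j$ for all $j$.

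The first condition gives $x\ge0$, hence $\pi\le\beta m$, hence $x\in X$. By (1), $\pi=\pi(x)$. Constants do not affect worst cases, so the conditions say precisely that $0\in G_H(x)$. The display above identifies the total welfare. ∎

## 3. Equivalence between equilibrium problems and optimization problems

With a complete market, uniqueness follows from the equivalence with a concave maximization problem. We show that a much smaller menu gives such an equivalence, and that uniqueness cannot be guaranteed without it.

**Theorem 2.** *In a nondegenerate market, the following properties of a menu $H$ are equivalent.*

*(i) For every pair of regular risk measures there is at most one equilibrium investment.*

*(ii) $S(x)-S(0)\in H$ for all $x\in X$.*

*If (ii) holds, any equilibrium investment is the maximizer of the strictly concave function $\Phi_H$. If (ii) fails, there are intersecting risk sets, with densities uniformly as close to $1$ as we wish, that give a continuum of equilibrium investments.*

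*Proof.* Assume (ii). For a pair that agrees on $H$,
$$L(x;q_p,q_c)=\mathbb E[q_pW(x)]-C(x)+\mathbb E[(q_c-q_p)S(0)].$$
Hence $\Phi_H+C$ is concave. Let $x$ be an equilibrium investment with densities $q_p,q_c$. Then $x=x(q_p)$, so every $x'\ne x$ satisfies
$$\Phi_H(x')\le L(x';q_p,q_c)<L(x;q_p,q_c)=\Phi_H(x).$$
This gives (i).

Now suppose that some $S(\bar x)-S(0)$ is not in $H$, and let $d$ be its component orthogonal to $H$ in $L^2$. Then $d$ is bounded, $\mathbb E[d]=0$, and the polynomial $f(x)=\mathbb E[dS(x)]$ is not constant. By nondegeneracy there is a bounded $e$ with
$$\mathbb E[e]=0,\qquad \mathbb E[eZ(x)]=0,\qquad \mathbb E[eW(x)]=-f(x)\qquad\text{for all }x.$$
It follows that $\mathbb E[(e+d)S(x)]=0$ for all $x$.

The variables $1,R_1(x),\dots,R_n(x)$ are linearly independent. By (3), every point near $x(1)$ is therefore $x(q)$ for some density $q$ uniformly close to $1$. The zeros of $\nabla f$ lie in a proper affine subspace, so we can choose such a $q$ with $\nabla f(x(q))\ne0$. For small $\lambda_0>0$, take
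$$\mathcal Q_p=\{q+\lambda e:|\lambda|\le\lambda_0\},\qquad \mathcal Q_c=\{q+\lambda(e+d):|\lambda|\le\lambda_0\}.$$
Every element of $\mathcal Q_p$ is a worst case for $Z(x)$, and every element of $\mathcal Q_c$ is a worst case for $S(x)$. The two densities with the same $\lambda$ agree on $H$, so they clear the risk market with $h=0$.

Thus $x(q+\lambda e)$ is an equilibrium investment for every $|\lambda|\le\lambda_0$. It depends continuously on $\lambda$ and solves $\mathbb E[qR(x)]-\lambda\nabla f(x)=\nabla C(x)$. It therefore differs from $x(q)$ when $\lambda\neq0$. ∎

**Corollary 3.** *In a nondegenerate market, the smallest menu with property (i) is spanned by the constants and the $n(n+3)/2$ securities $\beta\gamma ma_i$ and $\beta(1-\gamma)a_ia_k$. No menu with fewer securities has this property.*

*Proof.* Up to constant factors these are the coefficients of $S(x)-S(0)$ in (2). By nondegeneracy they are linearly independent modulo constants. ∎

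**Remark 1.** For $n=1$ the two securities pay $Vrc_r/(r+c_r)^2$ and $rc_r^2/(r+c_r)^2$. They do not depend on the probabilities, the investment cost or the risk measures.

In Theorem 2 the risk measures are tailored to the menu. In the next section we fix them, together with the market, and vary only the menu.

## 4. Multiple risk averse equilibria

For $0<l<1<u$, let $\mathcal Q(l,u)$ be the set of densities with values in $[l,u]$. It defines the *mean-CVaR* risk measure, which puts weight $l$ on the expectation and weight $1-l$ on the mean of the worst fraction $(1-l)/(u-l)$ of outcomes.

Suppose that $q\in\mathcal Q(l,u)$ satisfies, for some number $t$,
$$q=u\ \text{ on }\{Y<t\},\qquad q=l\ \text{ on }\{Y>t\}.\tag{4}$$
Then $(q'-q)(Y-t)\ge0$ for every $q'\in\mathcal Q(l,u)$. So $q$ is a worst case for $Y$, and all worst cases coincide with $q$ on $\{Y\ne t\}$.

In Sections 4.1 and 4.2 only, we use contracts indexed on the spot price. The *profit swap* pays $\pi(V-\pi)/r-\pi^2/(2c_r)$, which is the spot value of the load less the cost of balancing. The $i$th *revenue swap* pays $\pi a_i$, and for $i=1$ it is an ordinary forward. Price takers regard these payoffs as given. Proposition 1 therefore applies with $H$ evaluated at $\pi(x)$, where the swaps pay $Z(x)$ and $R_i(x)$.

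### 4.1. A toy problem

Take $n=1$, $C(x)=10x^2$, and three equally likely scenarios
$$(V,r,c_r)=(2,2,2),\quad(110,110,11),\quad(2,\tfrac1{20},\tfrac1{20}).$$
Both agents use $\mathcal Q(\frac12,\frac32)$, that is, the probabilities with all entries in $[\frac16,\frac12]$. Here $X=[0,\frac12]$. Listing values by scenario,
$$\pi=\Big(1-x,\ 10(1-x),\ 1-\frac x{40}\Big),\qquad
Z=\Big(\frac{1+2x-3x^2}4,\ \frac{50+10x-60x^2}{11},\ 10+\frac x2-\frac{3x^2}{160}\Big).$$
On $X$ we have $Z_1<Z_2<\frac12(Z_1+Z_3)$. We also have $W_1\le1$, $20\le W_3\le21$ and $W_2\ge50$.

Without risk trading, the producer's only worst case is $(\frac12,\frac13,\frac16)$, and the unique equilibrium is $x=320/1907\approx0.168$. With a complete market, the worst case is $(\frac12,\frac16,\frac13)$, and the unique equilibrium is $x^\sharp=100/887\approx0.113$.

Now let the profit swap be the only contract. The trade $h=-Z(x)$ clears the risk market, with both agents using $(\frac12,\frac16,\frac13)$. The producer is then left with no risk. By Proposition 1(ii), the probabilities it can use in a clearing triple are exactly
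$$\big(\tfrac12,\tfrac16,\tfrac13\big)+t\,(\theta-1,\ 1,\ -\theta),\qquad 0\le t\le\tfrac13,\qquad\text{where }\theta=\frac{Z_2-Z_1}{Z_3-Z_1}\in\big(0,\tfrac12\big).$$
So $x$ is an equilibrium if and only if, for some $t\in[0,\frac13]$,
$$\tfrac{887}{40}x-\tfrac52=t\big(9(1-x)-\tfrac{39}{40}\theta x\big).$$
The last bracket is at least $9-\frac{19}2x$. Hence *every* $x$ between $100/887$ and $0.217$ is an equilibrium. One contract has replaced a unique prediction by a range whose ends differ by a factor of almost two. The rankings used above are strict, so an interval of equilibria survives small changes in all the parameters.

### 4.2. A continuum of equilibria in every smooth market

The rest of the paper uses the following assumption.

**Assumption A.** The market is smooth and satisfies (1). The producer's risk set is $\mathcal Q(l,u)$ with $0<l<1<u$. The consumer's risk set is either $\mathcal Q(l_c,u_c)$ with $l\le l_c<1<u_c\le u$, or $\{1\}$, in which case we put $l_c=1$.

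In particular the agents may share the same risk measure. Under Assumption A we have $\Phi(x)=\mathbb F_c[W(x)]-C(x)$.

The *moment* of a density $q$ is the functional $v\mapsto\mathbb E[qv]$, an element of the dual space $\mathcal V^*$. Let $M\subset\mathcal V^*$ be the compact convex set of moments of densities in $\mathcal Q_p$. The following lemma is proved in Appendix A.

**Lemma 4.** *Under Assumption A the following hold.*

*(a) For $x\in X$ the consumer has a unique worst case $q^x$ for $W(x)$. Its moment $\mu(x)$ and the function $\Phi$ are smooth. Moreover $\nabla\Phi(x)=\mathbb E[q^xR(x)]-\nabla C(x)$, and $\nabla^2\Phi$ is negative definite.*

*(b) There are an event $A$ of positive probability and $\eta>0$ with the following property. For all $x\in X$, $q^x=l_c$ on $A$, and $q^x$ is the consumer's unique worst case for $W(x)-B$ whenever $B$ vanishes outside $A$ and $\|B\|_\infty<\eta$.*

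*(c) $\mu(x)\in\operatorname{int}M$ for all $x\in X$.*

Consider the marginal values of investment that the producer can hold while agreeing with the consumer on $\mathcal Z$:
$$\Gamma(x)=\big\{\nabla\Phi(x)+\delta(R(x)):\ \delta\in\mathcal V^*,\ \ \delta=0\text{ on }\mathcal Z,\ \ \mu(x)+\delta\in\operatorname{int}M\big\}.$$
This set is convex, and it contains $\nabla\Phi(x)$ by Lemma 4(c).

The graph of $\Gamma$ is open in $X\times\mathbb R^n$. To see this, let $\delta^0$ represent $g^0\in\Gamma(x^0)$. Given $(x,g)$, define $\delta$ by
$$\delta(\beta ma_i)=\delta^0(\beta ma_i)+g_i-\partial_i\Phi(x)-\delta^0(R_i(x)),\tag{5}$$
and $\delta=\delta^0$ on the other generators. Then $g=\nabla\Phi(x)+\delta(R(x))$, and $\mu(x)+\delta\in\operatorname{int}M$ when $(x,g)$ is near $(x^0,g^0)$.

**Definition 3.** We denote by $\mathcal U$ the connected component of $\{x\in\operatorname{int}X:0\in\Gamma(x)\}$ that contains $x^\sharp$.

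Since $\nabla\Phi(x^\sharp)=0$, this is an open neighbourhood of $x^\sharp$. It depends only on the market and the risk measures.

**Theorem 5.** *Under Assumption A, let the traded contracts be the profit swap and the revenue swaps of the technologies in a set $I\subset\{1,\dots,n\}$. Every equilibrium investment satisfies $\partial_i\Phi(x)=0$ for all $i\in I$, and every point of $\mathcal U$ satisfying these equations is an equilibrium investment. The equilibria in $\mathcal U$ thus form a smooth manifold of dimension $n-|I|$ through $x^\sharp$.*

*Proof.* The triple $(-Z(x),q^x,q^x)$ clears the risk market at $x$. Every density in $\mathcal Q_p$ is a worst case for the zero payoff. By Proposition 1(ii), the densities of the clearing triples are therefore $q_c=q^x$ and any $q_p\in\mathcal Q_p$ that agrees with $q^x$ on $Z(x)$ and on $R_i(x)$, $i\in I$. Together with $\mathbb E[q_pR(x)]=\nabla C(x)$, this forces $\partial_i\Phi(x)=0$ for $i\in I$.

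Conversely, if $x\in\mathcal U$, some $q_p\in\mathcal Q_p$ agrees with $q^x$ on $\mathcal Z$ and satisfies $\mathbb E[q_pR(x)]=\nabla C(x)$. It agrees with $q^x$ on $R_i(x)$ whenever $\partial_i\Phi(x)=0$. The last assertion holds because $\nabla^2\Phi$ is invertible. ∎

At all these equilibria the total welfare is $\Phi(x)$. Given the investment, no further risk trading could benefit both agents. Yet every one of them except $x^\sharp$ is inefficient.

### 4.3. Arbitrary sets of equilibria

We return to securities whose payoffs depend on the scenario alone.

**Theorem 6.** *Under Assumption A, let $K_1,\dots,K_J$ be nonempty compact subsets of $\mathcal U$, and let $\varepsilon>0$. There are menus $H_1\subset\dots\subset H_J$, obtained from the empty menu by adding $n^2+3n+1$ securities at each step, such that for every $j$:*

*(i) the set of all equilibrium investments for $H_j$ is exactly $K_j$;*

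*(ii) for every $x\in X$, some element of $H_j$ is uniformly within $\varepsilon$ of $Z(x)$, and $\Phi(x)-2\varepsilon\le\Phi_{H_j}(x)\le\Phi(x)$.*

We deduce the theorem from the fact that securities can prescribe the marginal value of investment on the whole of $X$.

**Proposition 7.** *Under Assumption A, let $g_1,\dots,g_J:X\to\mathbb R^n$ be smooth, with $g_j(x)\in\Gamma(x)$ for all $x$, and let $\varepsilon>0$. There are menus $H_1\subset\dots\subset H_J$, with $D$ securities added at each step, that satisfy Theorem 6(ii) and*
$$G_{H_j}(x)=\{g_j(x)\}\qquad\text{for all }x\in X.$$

Each security will be a generator of $\mathcal V$ bundled with a side bet on a rare event. The bets attached to $\mathcal Z$ are tiny. They are the only risk that the hedged producer retains, so their sign fixes the producer's density on the rare event as a function of $x$. The bets attached to $\mathcal R$ convert this density into a prescribed disagreement about the value of capacity.

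*Proof. Step 1: the required disagreement.* For each $j$ there is a smooth map $\delta_j:X\to\mathcal V^*$ with
$$\delta_j(x)=0\text{ on }\mathcal Z,\qquad \mu(x)+\delta_j(x)\in\operatorname{int}M,\qquad \delta_j(x)(R(x))=g_j(x)-\nabla\Phi(x).\tag{6}$$
Indeed, (5) gives such a map near each point of $X$. The conditions are convex in $\delta_j(x)$, so a partition of unity joins these local maps.

Let $N\subset\operatorname{int}M$ be a compact neighbourhood of the compact set of all the points $\mu(x)+\delta_j(x)$. Let $\kappa$ be the constant that Lemma B.1 associates with $N$. Since $\mathbb P$ is atomless, the event $A$ of Lemma 4(b) contains disjoint events $A_1,\dots,A_J$ of positive probability, with total probability at most $\kappa$. Split each $A_j$ into $2D+1$ events of positive probability, denoted $A_j^0$ and $A_j^{i,+},A_j^{i,-}$ for $1\le i\le D$.

*Step 2: the securities.* Fix $\rho>\max_{x\in X}|x|$. On $A_j^0$ choose random variables $(\sigma,t)$ whose conditional law is uniform on $\mathbb S^{n-1}\times[-2\rho,\rho]$.

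The functionals $\phi\in\mathcal V^*$ with $\phi(Z(x))>0$ for all $x\in X$ form an open set. It contains the functional equal to $1$ on $\beta\gamma m^2$ and to $0$ on the other generators. It therefore contains a basis $\phi_1,\dots,\phi_D$ of $\mathcal V^*$.

Let $\Lambda,\varepsilon_1,\dots,\varepsilon_J$ be positive constants, to be fixed in Step 3. We define linear maps $T_j$ from $\mathcal V=\mathcal Z\oplus\mathcal R$ to the random variables that vanish outside $A_j$.

The coefficients of the polynomial $Z$ form a basis of $\mathcal Z$. We can therefore define $T_j$ on $\mathcal Z$ by requiring, for all $x$,
$$B_j(x):=T_jZ(x)=\begin{cases}\varepsilon_j\,(t-\sigma\cdot x)&\text{on }A_j^0,\\ \pm\varepsilon_j\,\phi_i(Z(x))&\text{on }A_j^{i,\pm}.\end{cases}$$
For $x\in X$, $B_j(x)$ is almost surely nonzero on $A_j$. Put
$$d_j(x)=(u-l_c)\mathbf 1_{\{B_j(x)<0\}}+(l-l_c)\mathbf 1_{\{B_j(x)>0\}}.$$
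This variable does not depend on $\varepsilon_j$. On $A_j^{i,\pm}$ it does not depend on $x$ either.

For each generator $v$ of $\mathcal R$, put $T_jv=\pm\Lambda\phi_i(v)$ on $A_j^{i,\pm}$. These events contribute to $\mathbb E[d_j(x)T_jv]$ an amount independent of $x$. Since $u-l_c>0$, Lemma B.2 lets us define $T_jv$ on $A_j^0$, as a bounded function of $(\sigma,t)$, so that
$$\mathbb E[d_j(x)T_jv]=\delta_j(x)(v)\qquad\text{for all }x\in X.\tag{7}$$
By linearity (7) holds for all $v\in\mathcal R$.

The securities added at step $j$ are $v-T_jv$, where $v$ runs through the $D$ generators of $\mathcal V$.

*Step 3: the constants.* Define $\Delta_j(x)\in\mathcal V^*$ by $\Delta_j(x)(v)=\mathbb E[d_j(x)T_jv]$. On $\mathcal R$ it equals $\delta_j(x)$. On $\mathcal Z$ it is $O(\varepsilon_j)$, uniformly in $x$ and $\Lambda$. Hence, if all the $\varepsilon_j$ are small enough,
$$\|B_j(x)\|_\infty<\min(\varepsilon,\eta)\quad\text{and}\quad\mu(x)+\Delta_j(x)\in N\qquad\text{for all }x\in X.\tag{8}$$

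The agents must also agree on the prices of securities introduced at earlier steps. For this we need, for $j<k$ and $x\in X$, a random variable $e_{jk}(x)$ with values in $[0,u-l_c]$ that vanishes outside $A_j$ and satisfies
$$\mathbb E[e_{jk}(x)T_jv]=\Delta_k(x)(v)\qquad\text{for all }v\in\mathcal V.\tag{9}$$
Let $e$ take constant values $e^{i,\pm}\in[0,u-l_c]$ on the events $A_j^{i,\pm}$, and vanish elsewhere. For $z\in\mathcal Z$ and $v\in\mathcal R$,
$$\mathbb E[e\,T_j(z+v)]=\phi(\varepsilon_jz+\Lambda v),\qquad\text{where }\ \phi=\sum_i\big(e^{i,+}\mathbb P(A_j^{i,+})-e^{i,-}\mathbb P(A_j^{i,-})\big)\phi_i.$$
As the $e^{i,\pm}$ vary, $\phi$ covers a neighbourhood of $0$ in $\mathcal V^*$ that does not depend on the constants. Equation (9) asks for $\phi=\delta_k(x)/\Lambda$ on $\mathcal R$, and for $\phi=\Delta_k(x)/\varepsilon_j=O(\varepsilon_k/\varepsilon_j)$ on $\mathcal Z$. We thus obtain (8) and (9) by taking $\Lambda$ large, $\varepsilon_1$ small, and each ratio $\varepsilon_{j+1}/\varepsilon_j$ small.

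*Step 4: a clearing triple.* Fix $k$ and $x\in X$, and let $h=T_kZ(x)-Z(x)\in H_k$. After this trade the producer holds $B_k(x)$ and the consumer holds $W(x)-B_k(x)$. By (8) and Lemma 4(b), the consumer's unique worst case is $q^x$.

By (8) and Lemma B.1, there is $q_p\in\mathcal Q_p$ with moment $\mu(x)+\Delta_k(x)$ such that
$$q_p=l_c+d_k(x)\ \text{ on }A_k,\qquad q_p=l_c+e_{jk}(x)\ \text{ on }A_j\quad(j<k).$$
This density equals $u$ where $B_k(x)<0$ and $l$ where $B_k(x)>0$. By (4) it is a worst case for $B_k(x)$.

Recall that $q^x=l_c$ on $A$. The definition of $\Delta_k$ and (9) then give
$$\mathbb E[(q_p-q^x)T_jv]=\Delta_k(x)(v)=\mathbb E[(q_p-q^x)v]\qquad(v\in\mathcal V,\ j\le k).$$
So $q_p$ and $q^x$ agree on $H_k$, and $(h,q_p,q^x)$ clears the risk market.

It follows that $\Phi_{H_k}(x)=\mathbb F_p[B_k(x)]+\mathbb F_c[W(x)-B_k(x)]-C(x)\ge\Phi(x)-2\varepsilon$. Also $\Phi_{H_k}(x)\le L(x;q^x,q^x)=\Phi(x)$. Since $-h$ is within $\varepsilon$ of $Z(x)$, Theorem 6(ii) holds.

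*Step 5: all clearing triples give the same marginal value.* Let $(h',q_p',q_c')$ be any triple that clears the risk market at $x$ for $H_k$. By Proposition 1(ii), $q_c'$ is a worst case for $W(x)-B_k(x)$ and $q_p'$ is a worst case for $B_k(x)$. Hence $q_c'=q^x$, and by (4), $q_p'=l_c+d_k(x)$ on $A_k$.

The two densities agree on $R_i(x)-T_kR_i(x)\in H_k$. With (7) and (6), this gives
$$\mathbb E[(q_p'-q^x)R_i(x)]=\mathbb E[d_k(x)T_kR_i(x)]=\big(g_k(x)-\nabla\Phi(x)\big)_i.$$
By Lemma 4(a), $\mathbb E[q_p'R(x)]-\nabla C(x)=g_k(x)$. ∎

*Proof of Theorem 6.* By Propositions 1 and 7, it suffices to find, for a nonempty compact $K\subset\mathcal U$, a smooth selection $g$ of $\Gamma$ whose zero set in $X$ is $K$.

We use two standard facts from differential topology. In a connected open subset of $\mathbb R^n$, any point can be sent to any other by a diffeomorphism that is the identity outside a compact subset. Also, every closed set is the zero set of a $C^\infty$ function with values in $[0,1]$.

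Choose such a diffeomorphism $\varphi$ of $\mathcal U$ sending some $x^0\in K$ to $x^\sharp$, and extend it by the identity. Choose such a function $\psi$ with zero set $K$. Let $K'\subset\mathcal U$ be a compact set containing $K$ and all the points moved by $\varphi$. Let $\chi:\mathbb R^n\to[0,1]$ be $C^\infty$, equal to $1$ on $K'$, and compactly supported in $\mathcal U$. For $\lambda\in(0,1]$, put
$$g=(1-\chi+\lambda\chi\psi)\,(\nabla\Phi)\circ\varphi.\tag{10}$$
The scalar factor vanishes exactly on $K$, and $(\nabla\Phi)\circ\varphi$ vanishes only at $x^0$. So the zero set of $g$ is $K$.

It remains to check that $g(x)\in\Gamma(x)$. Outside $\mathcal U$ we have $g=\nabla\Phi$. On $\mathcal U\setminus K'$, $g(x)$ is a convex combination of $0$ and $\nabla\Phi(x)$, both of which lie in $\Gamma(x)$. On $K'$ we have $g=O(\lambda)$. The graph of $\Gamma$ is open and contains the compact set $K'\times\{0\}$, so $g(x)\in\Gamma(x)$ on $K'$ when $\lambda$ is small. ∎

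The securities also control stability. When $G_H=\{g\}$, consider the adjustment process $x'=g(x)$, in which capacity follows its marginal value while the spot and risk markets clear.

**Corollary 8.** *Under Assumption A the following hold, each with a menu of $D$ securities.*

*(i) Given a $C^\infty$ vector field $f$ on $\mathbb R^n$ and a compact $K\subset\mathcal U$, there are a menu $H$ and $\lambda>0$ such that $G_H=\{\lambda f\}$ on $K$.*

*(ii) If $n\ge2$, there is a menu whose only equilibrium investment is $x^\sharp$, and for which $x^\sharp$ is linearly unstable.*

*Proof.* For (i), take $\chi$ as above with $\chi=1$ on $K$. For small $\lambda$, the map $\lambda\chi f+(1-\chi)\nabla\Phi$ is a selection of $\Gamma$, and Proposition 7 applies.

For (ii), use (10) with $\psi=1$ and the following $\varphi$. It rotates about $x^\sharp$, in the plane of two orthogonal eigenvectors of $\nabla^2\Phi(x^\sharp)$, by an angle depending smoothly on $|x-x^\sharp|$. The angle is half a turn near $x^\sharp$ and zero outside a small ball. Then $g$ vanishes only at $x^\sharp$, where its Jacobian $\lambda\nabla^2\Phi(x^\sharp)\varphi'(x^\sharp)$ has two positive eigenvalues. ∎

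We close with some comments on the meaning and the limits of Theorem 6.

**Remark 2.** Take singletons $K_j=\{x^j\}$ with $\Phi(x^1)>\dots>\Phi(x^J)$, and $\varepsilon$ small. Each menu then has a unique equilibrium investment, and each step from $H_j$ to $H_{j+1}$ lowers total welfare. At any fixed investment, $\Phi_{H_j}(x)$ is still nondecreasing in $j$, as in [12].

**Remark 3.** The sets $K_j$ must be confined to some region, since every equilibrium investment equals $x(q)$ for some $q\in\mathcal Q_p$. In particular $\mathcal U$ is small when risk aversion is small.

When the consumer is risk neutral, $\mathcal U$ is, up to its boundary, the largest region for which Theorem 6 holds. Indeed, take menus satisfying Theorem 6(ii) with $\varepsilon\to0$, and equilibria $x(q_p)$ of these menus. Then $|\mathbb E[(q_p-1)Z(x)]|\le2\varepsilon$ for all $x\in X$. So every limit of these equilibria is $x(q)$ for some $q\in\mathcal Q_p$ that agrees with $1$ on $\mathcal Z$. For $0\le s<1$ the moment of $1+s(q-1)$ lies in $\operatorname{int}M$. The path $x(1+s(q-1))$ therefore starts at $x^\sharp$, stays in $\mathcal U$, and tends to $x(q)$.

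**Remark 4.** Theorem 6 needs infinitely many scenarios. With finite $\Omega$ and polyhedral risk sets, the set of equilibria is semialgebraic. The securities in its proof are also artificial. The continuum of Section 4.1, by contrast, arises with three scenarios and one simple contract.

## References

[1] I. Abada, G. de Maere d'Aertrycke, Y. Smeers, On the multiplicity of solutions in generation capacity investment models with incomplete markets: a risk-averse stochastic equilibrium approach, Math. Program. 165 (2017) 5–69.

[2] P. Artzner, F. Delbaen, J.-M. Eber, D. Heath, Coherent measures of risk, Math. Finance 9 (1999) 203–228.

[3] A. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993) 930–945.

[4] D. Cass, A. Citanna, Pareto improving financial innovation in incomplete markets, Econom. Theory 11 (1998) 467–494.

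[5] G. de Maere d'Aertrycke, A. Ehrenmann, Y. Smeers, Investment with incomplete markets for risk: the need for long-term contracts, Energy Policy 105 (2017) 571–583.

[6] J. Dow, S. Werlang, Uncertainty aversion, risk aversion, and the optimal choice of portfolio, Econometrica 60 (1992) 197–204.

[7] R. Elul, Welfare effects of financial innovation in incomplete markets economies with several consumption goods, J. Econom. Theory 65 (1995) 43–78.

[8] J. Geanakoplos, A. Mas-Colell, Real indeterminacy with financial assets, J. Econom. Theory 47 (1989) 22–38.

[9] J. Geanakoplos, H. Polemarchakis, Existence, regularity, and constrained suboptimality of competitive allocations when the asset market is incomplete, in: Essays in Honor of Kenneth J. Arrow, vol. 3, Cambridge University Press, 1986.

[10] H. Gérard, V. Leclère, A. Philpott, On risk averse competitive equilibrium, Oper. Res. Lett. 46 (2018) 19–26; arXiv:1706.08398.

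[11] O. Hart, On the optimality of equilibrium when the market structure is incomplete, J. Econom. Theory 11 (1975) 418–443.

[12] I. Khajepour, G. Pritchard, D. Ralph, G. Zakeri, On monotone completion of risk markets: limit results for incomplete risk markets, arXiv:2504.18436 (2025).

[13] M. Mandler, Endogenous indeterminacy and volatility of asset prices under ambiguity, Theor. Econ. 8 (2013) 729–750.

[14] A. Mas-Colell, On the equilibrium price set of an exchange economy, J. Math. Econom. 4 (1977) 117–126.

[15] A. Philpott, M. Ferris, R. Wets, Equilibrium, uncertainty and risk in hydro-thermal electricity systems, Math. Program. 157 (2016) 483–513.

[16] D. Ralph, Y. Smeers, Risk trading and endogenous probabilities in investment equilibria, SIAM J. Optim. 25 (2015) 2589–2611.

[17] H. Shu, J. Mays, Beyond capacity: contractual form in electricity reliability obligations, arXiv:2210.10858 (2022).

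## Appendix A. Properties of smooth markets

### A.1. Nondegeneracy

The map $(V,r,c_r)\mapsto(\beta,m,\gamma)$ is a diffeomorphism from $(0,\infty)^3$ onto $(0,\infty)^2\times(0,1)$. We use the coordinates $(\beta,\xi)$, where $\xi=(m,\gamma,a_2,\dots,a_n)$.

Each generator of $\mathcal V$, and also $W(0)$, is the product of $\beta$, one of the distinct monomials $m^2$, $ma_i$, $a_ia_k$, and a function of $\gamma$. Each monomial occurs exactly twice. Up to constant factors, the two functions of $\gamma$ are $\{\gamma,\gamma/(1-\gamma)\}$, $\{1-\gamma,1\}$ and $\{2-\gamma,1\}$ respectively, and they are never proportional. Together with $1$, these are therefore $D+2$ linearly independent rational functions.

A nonzero rational function vanishes only on a Lebesgue null set. Hence a smooth market is nondegenerate, and every nonzero element of $\mathcal V+\mathbb RW(0)$ has an atomless law. Similarly, the determinant of the values of these functions at $D+2$ points is a nonzero rational function of the points. This proves the claim about finite markets made after Definition 1.

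### A.2. Proof of Lemma 4

If the consumer is risk neutral, then $q^x=1$ and parts (a) and (b) are immediate. We exclude that case in proving them.

(a) Since $W(x)$ is atomless, (4) shows that the unique worst case is
$$q^x=l_c+(u_c-l_c)\mathbf 1_{\{W(x)<\tau(x)\}},\qquad\text{where }\ \mathbb P\big(W(x)<\tau(x)\big)=\frac{1-l_c}{u_c-l_c}\in(0,1).$$
By (1) and (2), $W(x)=\beta\,w(x,\xi)$, where $w$ is rational and is positive on $\Omega$ for $x$ near $X$. Let $f(\beta,\xi)$ be the Lebesgue density of $\mathbb P$ in these coordinates. It is $C^\infty$ with compact support. For any smooth function $v$ of the scenario,
$$\mathbb E\big[v\,\mathbf 1_{\{W(x)<t\}}\big]=\int\!\!\int_0^{t/w(x,\xi)}vf\,d\beta\,d\xi$$
is $C^\infty$ in $(x,t)$.

For $v=1$ the derivative in $t$ is $\int f(t/w,\xi)\,w^{-1}d\xi$. It is positive whenever $0<\mathbb P(W(x)<t)<1$, because the level set $\{W(x)=t\}$ then meets the connected set $\operatorname{int}\Omega$. By the implicit function theorem $\tau$ is smooth, and hence so are $\mu$ and $\Phi$.

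The function $x'\mapsto\mathbb E[q^xW(x')]-C(x')$ lies above $\Phi$ and touches it at $x$. This gives the formula for $\nabla\Phi$. The Hessian is negative definite because $\Phi+C$ is concave.

(b) $W(x)$ is the maximum over $x_r$ of $Vy-\frac12ry^2-\frac12c_rx_r^2$, with $y=a\cdot x+x_r$. Its derivatives with respect to $V,r,c_r,a_i$ are therefore $y$, $-\frac12y^2$, $-\frac12x_r^2$ and $\pi(x)x_i$. None of them changes sign on $X\times\Omega$. So one corner $\omega^0$ of the box maximizes $W(x)$ for all $x\in X$ simultaneously.

Since $\mathbb P(W(x)>\tau(x))>0$, the value of $W(x)$ at $\omega^0$ exceeds $\tau(x)$. By compactness of $X$, there are $\eta>0$ and a neighbourhood $A$ of $\omega^0$ in $\Omega$ on which $W(x)>\tau(x)+\eta$ for all $x\in X$. Subtracting $B$ then changes neither $\{W(x)<\tau(x)\}$ nor $\{W(x)>\tau(x)\}$, and (4) applies.

(c) We have $\mu(x)\in M$ because $\mathcal Q_c\subset\mathcal Q_p$. Suppose that $\mu(x)$ is not interior. A supporting hyperplane gives a nonzero $v\in\mathcal V$ for which $q^x$ is a worst case in $\mathcal Q_p$. Since $v$ is atomless, (4) yields $q^x=l+(u-l)\mathbf 1_{\{v<t\}}$ for some $t$. This is possible only if $\mathcal Q_c=\mathcal Q_p$ and $\{v<t\}=\{W(x)<\tau(x)\}$ almost surely.

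At any point of $\operatorname{int}\Omega$ where $W(x)=\tau(x)$, the function $W(x)-\tau(x)$ changes sign as $\beta$ varies. By continuity, $v=t$ at such a point. Write $v=\beta\,\hat v(\xi)$. Then $\tau(x)\hat v(\xi)=t\,w(x,\xi)$ on the nonempty open set of $\xi$ for which $(\tau(x)/w(x,\xi),\xi)\in\operatorname{int}\Omega$.

Both sides are rational, so $\tau(x)v=tW(x)$ identically. By nondegeneracy $W(x)\notin\mathcal V$, so $t=0$. As $\tau(x)>0$, we get $v=0$, a contradiction. ∎

## Appendix B. Two auxiliary lemmas

The first lemma shows that interior moments remain attainable when the density is prescribed on a rare event.

**Lemma B.1.** *For each compact $N\subset\operatorname{int}M$ there is $\kappa>0$ with the following property. If $\mathbb P(A')\le\kappa$ and $\bar q:A'\to[l,u]$ is measurable, then every $\nu\in N$ is the moment of some $q\in\mathcal Q(l,u)$ with $q=\bar q$ on $A'$.*

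*Proof.* Give $\mathcal V^*$ a Euclidean norm. Choose $s>0$ such that $M$ contains the closed ball of radius $s$ about each point of $N$. Let $M'$ be the compact convex set of moments of densities in $\mathcal Q(l,u)$ that equal $\bar q$ on $A'$.

Take any $q\in\mathcal Q(l,u)$ and replace it by $\bar q$ on $A'$. Restore the mean to $1$ by mixing $q$, outside $A'$, with the constant $l$ or the constant $u$. This is possible when $l+(u-l)\kappa\le1\le u-(u-l)\kappa$, and it changes $q$ by at most $2(u-l)\kappa$ in $L^1$. For small $\kappa$, every point of $M$ is therefore at distance less than $s$ from $M'$.

If $\nu\in N$ were outside $M'$, some unit vector $e$ would satisfy $\langle e,\nu'\rangle<\langle e,\nu\rangle$ for all $\nu'\in M'$. The point $\nu+se\in M$ would then be at distance at least $s$ from $M'$, a contradiction. ∎

The second lemma writes a smooth function as a superposition of indicators of half-spaces. The argument is classical (see e.g. Barron [3]).

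**Lemma B.2.** *Let $\rho>\max_{x\in X}|x|$, and let $(\sigma,t)$ be uniform on $\mathbb S^{n-1}\times[-2\rho,\rho]$. Let $d(x)$ equal $d_+$ if $t<\sigma\cdot x$ and $d_-$ otherwise, where $d_+\ne0$ and $d_+\ne d_-$. For every smooth $f:X\to\mathbb R$ there is a bounded measurable function $Y$ such that $\mathbb E[Y(\sigma,t)\,d(x)]=f(x)$ for all $x\in X$.*

*Proof.* Extend $f$ to a $C^\infty$ function with compact support in $\mathbb R^n$. With a suitable normalization of $\hat f$, Fourier inversion in polar coordinates gives
$$f(x)=\int_{\mathbb S^{n-1}}f_\sigma(\sigma\cdot x)\,d\sigma,\qquad f_\sigma(t)=\operatorname{Re}\int_0^\infty\hat f(s\sigma)\,e^{\mathrm ist}s^{n-1}\,ds.$$
For $n=1$ the sphere is $\{-1,1\}$ with counting measure. Since $\hat f$ decreases rapidly, $f_\sigma'(t)$ is continuous and bounded. For $x\in X$,
$$f_\sigma(\sigma\cdot x)=f_\sigma(-\rho)+\int_{-\rho}^{\rho}f'_\sigma(t)\,\mathbf 1_{\{t<\sigma\cdot x\}}\,dt.$$
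On $\{t\ge-\rho\}$ put $Y=3\rho\,|\mathbb S^{n-1}|\,f_\sigma'(t)/(d_+-d_-)$. This part of $Y$ contributes $f(x)$ plus a constant to $\mathbb E[Yd(x)]$. On $\{t<-\rho\}$ we have $d(x)=d_+\neq0$ for all $x\in X$, so a constant value of $Y$ there cancels that constant. ∎
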